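# An Elementary Proof of Efficiency for Analytic Density Estimation under Random Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belitser (1998) found the exact local minimax risk for estimating an analytic density at a point from right-censored data, and showed that a Kaplan–Meier kernel estimator attains it. His assumptions are that the censoring distribution is continuous at the point and that the observations have a sufficiently heavy right tail. We give a short proof under the same assumptions, without martingales. A pathwise inequality for the Kaplan–Meier weights reduces the estimator to a mean of independent variables. The argument also gives the risk asymptotics uniformly over the whole class, and asymptotic normality.

**Keywords:** analytic density, Dvoretzky–Kiefer–Wolfowitz inequality, Kaplan–Meier weights, local minimax risk, right censoring.

## 1 Introduction

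Consider independent lifetimes $X_1,\dots,X_n$ with distribution function $F$ and density $f$. Independently of them, let $Y_1,\dots,Y_n$ be independent censoring times with distribution function $G$. The data consist of $Z_i=\min(X_i,Y_i)$ and $\Delta_i=I\{X_i\le Y_i\}$. The quantity to be estimated is $f(x)$, for a fixed $x$.

For uncensored data and analytic $f$, the exact local minimax risk was found by Golubev and Levit (1996). Belitser (1998) solved the censored problem, assuming continuity of $G$ at $x$ and the tail condition (1) below. Related treatments are Belitser (2000) and, for infinitely smooth densities, Belitser and Levit (2001). Our comparisons are with the 1998 proof, as we have not consulted the proofs in these two later works.

Most of that proof concerns the upper bound. It writes the error as a stochastic integral and evaluates its variance by a moment expansion of Weits (1993) and a recursion for inverse binomial moments. Further estimates handle the terms at the largest observation. The bias is bounded with the help of a saddle-point asymptotic. None of these steps is needed here.

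The idea is as follows. The Kaplan–Meier estimator gives an uncensored observation at $y$ a weight close to $1/(n\mathbf P\{Y_1\ge y\})$; see Satten and Datta (2001) for this view of it. With these ideal weights, the kernel estimator would be a mean of independent variables. Its standard deviation is governed by the $L_2$-norm of the kernel and is of order $\sqrt{\log n/n}$. The relative error of the weights is of order $n^{-1/2}$, and the $L_1$-norm of the kernel is only of order $\log\log n$. So *the errors in the weights can be added in absolute value*, with no use of cancellation. Moreover, we bound each error by a multiple of the Kaplan–Meier weight itself. These weights sum to at most one, so the largest observations need no separate treatment.

Several ingredients have precedents. Comparisons of Kaplan–Meier kernel estimators with sums of independent variables appear in Mielniczuk (1986), Diehl and Stute (1988) and Lo, Mack and Wang (1989). Lemma 1 combines the Duhamel equation (Gill (1980)) with a bound for integrals of monotone functions. Such arguments are familiar from Gill (1983) and Bitouzé, Laurent and Massart (1999), and the reduction to ordinary empirical distribution functions goes back at least to Földes and Rejtő (1981). The lower bound is a shortened form of the van Trees argument of Golubev and Levit (1996) and Belitser (1998). Our contribution is the way the upper bound is reduced to the single pathwise estimate (10).

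Beyond textbook analysis, the two theorems use only the Dvoretzky–Kiefer–Wolfowitz and van Trees inequalities. Both are stated where they are applied.

## 2 Definitions and main results

Fix $x$, $G$, positive numbers $\delta,P,\alpha,\tau_0$, and an integer $m\ge1$. For integrable $g$ put
$$
\hat g(t)=\int e^{ity}g(y)\,dy,\qquad \|g\|_\delta^2=\frac1{2\pi}\int\cosh^2(\delta t)\,|\hat g(t)|^2dt .
$$

**Definition.** The class $\tilde{\mathcal F}_\delta$ consists of the probability densities $f$, taken in their continuous versions, such that $\|f\|_\delta^2\le P$ and
$$
\inf_y\ e^{\tau_0y^{2m}}(1-F(y))(1-G(y))>\alpha. \tag{1}
$$
A *neighbourhood* is a nonempty subset of $\tilde{\mathcal F}_\delta$ that is open for the distance
$$
\rho(f,g)=\sqrt{2\pi}\,\|f-g\|_\delta+\int|f-g|.
$$

The local minimax risk over a neighbourhood $V$ is
$$
r_n(V)=\inf_{T_n}\sup_{f\in V}\mathbf E_f(T_n-f(x))^2,
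$$
where $T_n$ ranges over all estimators.

Let $Z_{(1)}\le\dots\le Z_{(n)}$ be the ordered observations, with indicators $\Delta_{(i)}$. The Kaplan–Meier estimator is
$$
\tilde F_n(y)=1-\prod_{i:\,Z_{(i)}<y}\Big(\frac{n-i}{n-i+1}\Big)^{\Delta_{(i)}},\qquad 0^0=1 .
$$
For a fixed $\tau>\tau_0$ define
$$
a=a_n=\frac{\log n}{2\delta},\qquad s_n(y)=\frac{\sin (ay)}{\pi y},\qquad \chi(y)=e^{-\tau y^{2m}},\qquad \phi_n=\chi s_n ,
$$
and
$$
\tilde f_n(x)=\int\phi_n(x-y)\,d\tilde F_n(y),\qquad \sigma^2(f)=\frac{f(x)}{2\pi\delta(1-G(x))}.
$$

**Theorem 1.** *If $G$ is continuous at $x$, then*
$$
\lim_{n\to\infty}\ \sup_{f\in\tilde{\mathcal F}_\delta}\Big|\frac n{\log n}\mathbf E_f\big(\tilde f_n(x)-f(x)\big)^2-\sigma^2(f)\Big|=0 .
$$

**Theorem 2.** *If $G$ is continuous at $x$, then every neighbourhood $V$ satisfies*
$$
\liminf_{n\to\infty}\frac n{\log n}\,r_n(V)\ge\sup_{f\in V}\sigma^2(f)>0 .
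$$

The functional $\sigma^2$ is bounded and $\rho$-continuous, by (6) below. The two theorems therefore give the efficiency of $\tilde f_n(x)$ in the following form.

**Corollary 1.** *If $G$ is continuous at $x$, then for every neighbourhood $V$*
$$
\lim_{n\to\infty}\frac n{\log n}\,r_n(V)=\lim_{n\to\infty}\frac n{\log n}\sup_{f\in V}\mathbf E_f\big(\tilde f_n(x)-f(x)\big)^2=\sup_{f\in V}\sigma^2(f).
$$
*This limit tends to $\sigma^2(f_0)$ as $V$ shrinks to $f_0\in\tilde{\mathcal F}_\delta$.*

**Remark 1.** The class, topology and estimator are those of Belitser (1998), and the three statements contain his Theorems 1 and 2 and Corollary 1. His upper bound is locally uniform and requires $\tau>\frac32\tau_0$.

**Remark 2.** Under the assumptions of Theorem 1, the proof also shows that for each $f\in\tilde{\mathcal F}_\delta$
$$
\sqrt{n/\log n}\,\big(\tilde f_n(x)-f(x)\big)\xrightarrow{D}\mathcal N(0,\sigma^2(f)).
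$$
This was suggested without proof in Remark 7 of Belitser (1998).

Throughout, $f\in\tilde{\mathcal F}_\delta$, and $n$ is large enough that $a\ge e$. The letter $C$ denotes constants that may change from line to line and do not depend on $n$. Except in the proof of Theorem 2, they do not depend on $f$ either. A function of locally bounded variation and its Stieltjes measure are denoted by the same letter.

## 3 Preliminaries: the Kaplan–Meier weights

Write $S=1-F$, $\Lambda=-\log S$ and $\Gamma(y)=1-G(y-)$. By (1), $S$ and $\Gamma$ are everywhere positive. Put
$$
R(y)=\mathbf P\{Z_1\ge y\}=S(y)\Gamma(y),\qquad
N(y)=\mathbf P\{Z_1\le y,\ \Delta_1=1\}=\int_{-\infty}^y\Gamma\,dF=\int_{-\infty}^yR\,d\Lambda .
$$
Let $R_n$ and $N_n$ be the corresponding sample proportions, and let
$$
D_n=\max\Big\{\sup_y|R_n(y)-R(y)|,\ \sup_y|N_n(y)-N(y)|\Big\}.
$$

The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) states that the empirical distribution function of $n$ independent copies of any real random variable is at uniform distance more than $u$ from the true one with probability at most $Ce^{-2nu^2}$. Here $C$ is absolute. Apply it to $Z_i$ and to $\Delta_i\arctan Z_i+2(1-\Delta_i)$. Integrating the tail bound gives
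$$
\mathbf ED_n^2\le C/n,\qquad \mathbf ED_n^4\le C/n^2. \tag{2}
$$

Let $S_n=1-\tilde F_n$. For $y\le Z_{(n)}$ we have the telescoping product $R_n(y)=\prod_{Z_{(i)}<y}\frac{n-i}{n-i+1}$. Hence
$$
w_n(y):=\frac{S_n(y)}{R_n(y)}=\prod_{i:\,Z_{(i)}<y}\Big(\frac{n-i+1}{n-i}\Big)^{1-\Delta_{(i)}}
$$
is positive and *nondecreasing* on $(-\infty,Z_{(n)}]$.

Since $F$ is continuous, almost surely no uncensored observation is tied with another observation. We work on this event; ties among censored observations are allowed. The jump of $\tilde F_n$ at an uncensored $Z_{(i)}$ is then $S_n(Z_{(i)})/(n-i+1)=w_n(Z_{(i)})/n$. Thus
$$
d\tilde F_n=w_n\,dN_n. \tag{3}
$$

**Lemma 1.** *Let $B=(3+2\Lambda)/R$. Almost surely, for all $y\le Z_{(n)}$,*
$$
\Big|w_n(y)-\frac1{\Gamma(y)}\Big|\le D_n\,B(y)\,w_n(y).
$$

*Proof.* Put
$$
M_n(u)=N_n(u)-\int_{-\infty}^uR_n\,d\Lambda=(N_n-N)(u)-\int_{-\infty}^u(R_n-R)\,d\Lambda .
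$$
For $u\le y$ we have $|M_n(u)|\le(1+\Lambda(y))D_n$. So the $M_n$-measure of any subinterval of $(-\infty,y)$ is at most $2(1+\Lambda(y))D_n$ in absolute value.

The product rule, (3) and $S_n=w_nR_n$ give
$$
\frac{S_n(y)}{S(y)}-1=\int_{(-\infty,y)}\frac{S_n\,d\Lambda-d\tilde F_n}{S}=-\int_{(-\infty,y)}v\,dM_n,\qquad v=\frac{w_n}S .
$$
The function $v$ is positive and nondecreasing, so the sets $\{u<y:v(u)>c\}$ are intervals. By Fubini's theorem,
$$
\Big|\int_{(-\infty,y)}v\,dM_n\Big|=\Big|\int_0^{v(y)}M_n\{u<y:v(u)>c\}\,dc\Big|\le2(1+\Lambda(y))D_n\,v(y).
$$
Consequently $|S_n-S|\le2(1+\Lambda)D_nw_n$ at the point $y$, and there
$$
|w_nR-S|\le w_n|R-R_n|+|S_n-S|\le(3+2\Lambda)D_nw_n .
$$
Divide by $R=S\Gamma$. □

Condition (1) gives $R(y)\ge\alpha e^{-\tau_0y^{2m}}$ and $\Lambda(y)\le-\log R(y)\le\tau_0y^{2m}+\log(1/\alpha)$. Since $\tau>\tau_0$, it follows that
$$
\frac{\chi(x-y)}{\Gamma(y)}\le\chi(x-y)B(y)\le C\qquad\text{for all }y. \tag{4}
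$$
In particular,
$$
1/\Gamma\le B\le C\qquad\text{on }[x-1,x+1]. \tag{5}
$$

## 4 Auxiliary results

Fourier inversion and the Cauchy–Schwarz inequality give, for continuous integrable $g$ with $\|g\|_\delta<\infty$,
$$
\sup|g|+\sup|g'|\le\frac1{\pi}\int(1+|t|)|\hat g(t)|\,dt\le C\|g\|_\delta. \tag{6}
$$
So the densities in $\tilde{\mathcal F}_\delta$ are uniformly bounded and uniformly Lipschitz.

The next lemma describes the $L_1$ and $L_2$ sizes of $s_n$.

**Lemma 2.** (i) *Let $\mu$ be a positive measure of mass at most one, with $\mu([x-h,x+h])\le Ah+A'$ for $0<h\le1$, where $A,A'\ge0$. Then*
$$
\int|s_n(x-y)|\,d\mu(y)\le1+A\log a+A'a .
$$
(ii) *Uniformly over any uniformly bounded family of measurable functions $g$ that is equicontinuous at $x$,*
$$
\frac\pi a\int s_n^2(x-y)g(y)\,dy\to g(x).
$$

*Proof.* (i) Since $|s_n(x-y)|\le\min(a,|x-y|^{-1})$, the integral is at most
$$
\int_0^a\mu\{y:|x-y|<1/u\}\,du\le1+\int_1^a(A/u+A')\,du .
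$$
(ii) The left-hand side equals $\int\frac{\sin^2u}{\pi u^2}\,g(x-u/a)\,du$, and $\frac{\sin^2u}{\pi u^2}$ is a probability density. Apply dominated convergence to the common modulus of continuity at $x$. □

**Lemma 3.** *For $f\in\tilde{\mathcal F}_\delta$,*
$$
\|s_n(x-\cdot)f\|_\delta\le C\sqrt n,\qquad\Big|\int\phi_n(x-y)f(y)\,dy-f(x)\Big|\le\frac C{\sqrt n}.
$$

*Proof.* Suppose $k(y)=\frac1{2\pi}\int e^{-iuy}\kappa(u)\,du$ with $\kappa$ integrable. Then $k(x-\cdot)f$ has Fourier transform $\frac1{2\pi}\int e^{-iux}\kappa(u)\hat f(t+u)\,du$. Minkowski's inequality and $\cosh(\delta t)\le e^{\delta|u|}\cosh(\delta(t+u))$ yield
$$
\|k(x-\cdot)f\|_\delta\le\frac{\|f\|_\delta}{2\pi}\int e^{\delta|u|}|\kappa(u)|\,du. \tag{7}
$$
For $k=s_n$ we have $\kappa=I_{[-a,a]}$. Since $e^{\delta a}=\sqrt n$, the first claim follows.

For $k=\chi$ we have $\kappa=\hat\chi$. The function $\chi$ is entire, and $|\chi(y+iv)|\le Ce^{-\tau y^{2m}/2}$ for $|v|\le2\delta$. Moving the line of integration to $\operatorname{Im}z=\pm2\delta$ gives $|\hat\chi(u)|\le Ce^{-2\delta|u|}$. By (7), the function $g=\chi(x-\cdot)f$ satisfies $\|g\|_\delta\le C$.

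Now $g(x)=f(x)$, and
$$
\int\phi_n(x-y)f(y)\,dy=\int s_n(x-y)g(y)\,dy=\frac1{2\pi}\int_{-a}^ae^{-itx}\hat g(t)\,dt .
$$
By Fourier inversion and the Cauchy–Schwarz inequality, this differs from $g(x)$ by at most
$$
\frac1{2\pi}\int_{|t|>a}|\hat g(t)|\,dt\le C\|g\|_\delta\,e^{-\delta a}\le C/\sqrt n .\qquad\square
$$

## 5 Proofs of Theorems

**Upper bound: proof of Theorem 1.** All estimates in this proof are uniform over $\tilde{\mathcal F}_\delta$. Replacing $w_n$ by $1/\Gamma$ in the estimator gives
$$
f_n^*=\int\frac{\phi_n(x-y)}{\Gamma(y)}\,dN_n(y)=\frac1n\sum_{i=1}^n\frac{\Delta_i\,\phi_n(x-Z_i)}{\Gamma(Z_i)} .
$$
Since $dN=\Gamma\,dF$, the mean of $f_n^*$ is $\int\phi_n(x-y)f(y)\,dy$. By Lemma 3,
$$
|\mathbf Ef_n^*-f(x)|\le C/\sqrt n. \tag{8}
$$
The functions $\chi^2(x-\cdot)f/\Gamma$ are uniformly bounded and equicontinuous at $x$, by (4), (6) and the continuity of $G$ at $x$. Lemma 2(ii) therefore gives
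$$
n\operatorname{Var}f_n^*=\int s_n^2(x-y)\frac{\chi^2(x-y)f(y)}{\Gamma(y)}\,dy-(\mathbf Ef_n^*)^2=\big(\sigma^2(f)+o(1)\big)\log n. \tag{9}
$$

It remains to compare $\tilde f_n(x)$ with $f_n^*$. By (3), Lemma 1 and (4),
$$
|\tilde f_n(x)-f_n^*|\le D_n\int|\phi_n(x-y)|B(y)\,d\tilde F_n(y)\le CD_n\int|s_n(x-y)|\,d\tilde F_n(y).
$$
The measure $\tilde F_n$ has mass at most one. For $J=[x-h,x+h]$ with $0<h\le1$, Lemma 1, (5) and (6) give
$$
\tilde F_n(J)\le\int_J\frac{dN_n}\Gamma+D_n\int_JB\,d\tilde F_n\le C\big(N(J)+2D_n\big)+CD_n\le C(h+D_n).
$$
Applying Lemma 2(i) to $\mu=\tilde F_n$, we obtain, almost surely,
$$
|\tilde f_n(x)-f_n^*|\le C\big(D_n\log a+aD_n^2\big). \tag{10}
$$

Combining (2), (8) and (10),
$$
\tilde f_n(x)-f(x)=(f_n^*-\mathbf Ef_n^*)+\eta_n,\qquad \mathbf E\eta_n^2\le\frac{C(\log a)^2}n=o\Big(\frac{\log n}n\Big). \tag{11}
$$
The theorem follows from (9), (11), the boundedness of $\sigma^2$ and the triangle inequality in $L_2$. □

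To obtain Remark 2, note that by (4) the summands of $f_n^*$ are bounded by $Ca=o(\sqrt{n\log n})$. If $f(x)>0$, Lindeberg's theorem applies, and (9) and (11) give the claim. If $f(x)=0$, the limit is degenerate and the claim follows from Theorem 1.

**Lower bound: proof of Theorem 2.** We first move away from the boundary of the class. Take a centred normal density $g$ with variance so large that $\|g\|_\delta^2<P$. Let $f\in V$ and let $\varepsilon>0$ be small. The mixture $f_0=(1-\varepsilon)f+\varepsilon g$ has survival function at least $(1-\varepsilon)S$, so it satisfies (1). Also $\|f_0\|_\delta^2<P$ and $f_0(x)>0$. As $\varepsilon\to0$ we have $\rho(f_0,f)\to0$ and $\sigma^2(f_0)\to\sigma^2(f)$.

Since $V$ is open, it suffices to prove
$$
\liminf_{n\to\infty}\frac n{\log n}\,r_n(V)\ge\sigma^2(f_0)
$$
for each $f_0\in V$ with $\|f_0\|_\delta^2<P$ and $f_0(x)>0$. Fix such an $f_0$; the subscript $0$ will refer to it.

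Define
$$
c_n=\int s_n(x-y)\,dF_0(y),\qquad k_n(y)=s_n(x-y)-c_n,\qquad f_\theta=f_0(1+\theta k_n),
$$
for $|\theta|\le\theta_n:=n^{-1/2}a^{-1/4}$. We have $|k_n|\le2a/\pi\le a$ and, by (6) and Lemma 2(i),
$$
|c_n|\le\int|s_n(x-y)|\,dF_0(y)\le C\log a. \tag{12}
$$
Since $\theta_na\to0$, each $f_\theta$ is a density for large $n$, with survival function $S_\theta\ge(1-\theta_na)S_0$. By Lemma 3,
$$
\rho(f_\theta,f_0)\le C\theta_n(\sqrt n+a)\to0 .
$$
Both inequalities defining the class are strict at $f_0$. Hence, for large $n$, all the $f_\theta$ belong to $\tilde{\mathcal F}_\delta$ and to $V$.

Under $f_\theta$, the law of $(Z_1,\Delta_1)$ is $\Gamma(z)f_\theta(z)\,dz$ on $\{\Delta_1=1\}$ and $S_\theta(z)\,dG(z)$ on $\{\Delta_1=0\}$. Its density with respect to the law under $f_0$ is therefore $1+\theta q_n$, where
$$
q_n(z,1)=k_n(z),\qquad q_n(z,0)=\frac1{S_0(z)}\int_z^\infty s_n(x-y)\,dF_0(y)-c_n .
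$$
In particular $|q_n|\le a$. The first term of $q_n(z,0)$ is at most $C\log a/S_0(x+1)$ in absolute value when $z\le x+1$, by (12). When $z>x+1$ it is at most $1/\pi$ in absolute value. Thus
$$
|q_n(Z_1,\Delta_1)-\Delta_1s_n(x-Z_1)|\le C\log a .
$$
Lemma 2(ii) gives
$$
\mathbf E_0\,\Delta_1s_n^2(x-Z_1)=\int s_n^2(x-y)\Gamma(y)f_0(y)\,dy\sim\frac a\pi f_0(x)\Gamma(x).
$$
As $\log a=o(\sqrt a)$ and $\theta_na\to0$, the Fisher information of one observation satisfies
$$
I(\theta)=\mathbf E_0\frac{q_n^2}{1+\theta q_n}=(1+o(1))\frac a\pi f_0(x)\Gamma(x), \tag{13}
$$
uniformly in $|\theta|\le\theta_n$.

We now use the van Trees inequality (Gill and Levit (1995)). Let $\nu$ be a continuously differentiable prior density on $[-\theta_n,\theta_n]$ that vanishes at the endpoints and has finite Fisher information $I(\nu)$. For smooth $\psi$ and any estimator $T_n$ based on $n$ independent observations, the inequality reads
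$$
\int\mathbf E_\theta(T_n-\psi(\theta))^2\nu(\theta)\,d\theta\ge\frac{\big(\int\psi'\nu\,d\theta\big)^2}{n\int I(\theta)\nu(\theta)\,d\theta+I(\nu)} .
$$
Its regularity conditions hold here because, for each large $n$, the densities $1+\theta q_n$ are affine in $\theta$ and lie in $[\frac12,\frac32]$.

Take $\nu(\theta)=\theta_n^{-1}\cos^2(\pi\theta/(2\theta_n))$, for which $I(\nu)=\pi^2/\theta_n^2=o(na)$. Take $\psi(\theta)=f_\theta(x)$, so that $\psi'=f_0(x)(a/\pi-c_n)$. The Bayes risk is at most the maximal risk over $V$, so (12) and (13) yield
$$
r_n(V)\ge(1+o(1))\frac{f_0(x)^2(a/\pi)^2}{n(a/\pi)f_0(x)\Gamma(x)}=(1+o(1))\,\sigma^2(f_0)\frac{\log n}n .\qquad\square
$$
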